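# A direct proof of the guaranteed convergence rate of aggregation-based algebraic multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the algebraic multigrid method of Napov and Notay for nonsingular symmetric M-matrices with nonnegative row sum. It combines plain aggregation with smoothers obtained by discarding off-diagonal entries and adding their moduli to the diagonal. Their main theorem bounds the two-grid condition number by a prescribed threshold, provided that every aggregate and every unaggregated node passes a local test. We give a short proof under the same assumptions and with the same constant. The exact coarse grid correction is compared with an explicit one, which subtracts a fixed fraction of the mean error on each aggregate. The bound then follows by completing one square; no two-grid identity, dual norm estimate, or adjoint argument is needed. We also include a full derivation of the level-independent bound 27.06 for the AMLI-cycle with threshold 11.5 and four inner iterations.

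**Key words.** algebraic multigrid, aggregation, convergence analysis, preconditioner, M-matrix, AMLI-cycle

**AMS subject classifications.** 65F10, 65N12, 65N55, 65F50

## 1. Introduction

Algebraic multigrid (AMG) methods solve a sparse symmetric positive definite (SPD) $n\times n$ system

$$A\mathbf{x}=\mathbf{b} \tag{1.1}$$

by alternating a *smoother* with a *coarse grid correction*, both built from the entries of $A$. In plain aggregation, the coarse space consists of vectors that are constant on disjoint groups of unknowns. For symmetric M-matrices with nonnegative row sum, Napov and Notay [10] showed that such a method can be made to meet a convergence target fixed in advance. Their Theorem 3.2 turns local quality tests into a bound on the two-grid condition number, and the AMLI-cycle [1, 2, 15] extends the bound to any number of levels.

The proof in [10] invokes two theorems from [9]. One bounds the two-grid convergence factor by an approximation constant, in the line of [4, 15], and the other localizes that constant. A further estimate handles the unaggregated nodes. The first step can also be drawn from the sharp two-grid identity of [5], as is done for another method in [8]. A survey of this theory, with shortened proofs, is given in [12].

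The shortest route that we know in the literature is older. It goes back to Brandt [3] and to Ruge and Stüben [13, 14], and it has recently been applied to aggregation, with post-smoothing only, in [6]. There, orthogonality and the Cauchy–Schwarz inequality convert the approximation property into a lower bound on a dual norm of the residual. A smoothing inequality then bounds the effect of a coarse grid correction followed by relaxation. To reach the symmetric preconditioner of [10], one finally passes to the adjoint.

Here we replace these three steps with a single computation. We write down an explicit coarse vector and show, by completing a square, that it already achieves the required error reduction. The exact correction can only do better. We have not met this choice of vector in earlier work, although comparing an exact minimization with a damped trial step is a familiar device in convex optimization; see, e.g., [11]. The other ingredients are known. The localization is that of [9, 10], written edge by edge so that unaggregated nodes need no separate estimate. The multilevel induction is the standard one from [1, 2, 15]. All of these are proved below.

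Section 2 describes the result and the idea. The two-grid theorem is proved in section 3, and the multilevel bound in section 4. In section 5 we check that the aggregation algorithm of [10] meets the assumptions.

*Notation.* For symmetric matrices, $X\le Y$ means that $Y-X$ is nonnegative definite, and $\|\mathbf v\|_X^2=\mathbf v^TX\mathbf v$ when $X\ge0$. For $G\subset[1,n]=\{1,\dots,n\}$, $\mathbf v_G$ is the restriction of $\mathbf v$ to $G$. The vector of all ones is $\mathbf 1$. For SPD matrices $A$ and $B$, $\kappa(B^{-1}A)$ is the ratio of the extreme eigenvalues of $B^{-1}A$.

## 2. Outline of the main result

Throughout, $A=(a_{ij})$ is a nonsingular symmetric M-matrix with nonnegative row sum. That is, $A$ is SPD, $a_{ij}\le0$ for $i\ne j$, and $s_i=\sum_j a_{ij}\ge0$. For the smoothers defined in section 3, we prove that if all local tests are passed with threshold $\bar\kappa$, then the two-grid preconditioner satisfies

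$$A\le B_{\rm TG}\le\bar\kappa A. \tag{2.1}$$

If they are passed at every level with $\bar\kappa=11.5$, then the AMLI preconditioner $B$ with four inner iterations satisfies

$$\kappa(B^{-1}A)\le27.06 \tag{2.2}$$

for any number of levels. These are Theorem 3.2 and inequality (2.2) of [10].

The idea is as follows. Let $\mathbf w$ be the error after pre-smoothing, and let $\mathbf c$ be its weighted mean on each aggregate. The natural corrected error is $\mathbf w-\mathbf c$, but we consider instead

$$\mathbf z=\mathbf w-\bar\kappa^{-1}\mathbf c .$$

The local tests do not see constants added on an aggregate, so they bound $\mathbf w-\mathbf c$ in terms of $\mathbf z$. Completing a square bounds $\mathbf z$ in terms of the initial error and $\mathbf w-\mathbf c$. Substituting the first bound into the second gives (2.1), with no loss in the constant.

## 3. Two-grid analysis

We begin with the setting of [10]. Let $G_0,G_1,\dots,G_{n_c}$ be a partitioning of $[1,n]$. The sets $G_k$, $k\ge1$, are nonempty and are called *aggregates*. The set $G_0$ of unaggregated nodes may be empty. The $n\times n_c$ prolongation $P$ has $(P)_{ik}=1$ if $i\in G_k$, and $(P)_{ik}=0$ otherwise. Its range thus consists of the vectors that are constant on each aggregate and zero on $G_0$. We set $A_c=P^TAP$.

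Given any symmetric sparsity pattern ${\rm sp}(M)$, the smoother $M=(m_{ij})$ is defined by

$$m_{ij}=\begin{cases}a_{ij}&\text{if } i\ne j,\ (i,j)\in{\rm sp}(M),\\ 0&\text{if } i\ne j,\ (i,j)\notin{\rm sp}(M),\end{cases}\qquad m_{ii}=a_{ii}+\sum_{\substack{j\ne i\\ (i,j)\notin{\rm sp}(M)}}|a_{ij}|. \tag{3.1}$$

With one pre- and one post-smoothing step, the two-grid preconditioner is given by

$$B_{\rm TG}^{-1}=M^{-1}(2M-A)M^{-1}+(I-M^{-1}A)PA_c^{-1}P^T(I-AM^{-1}), \tag{3.2}$$

the second term being absent if $n_c=0$.

Two local matrices $A_G$ and $M_G$, indexed by $G$, are attached to each nonempty $G\subset[1,n]$. Their off-diagonal entries are those of $A$ and $M$, respectively, and their diagonal entries are

$$(A_G)_{ii}=a_{ii}-\sum_{j\notin G}|a_{ij}|,\qquad (M_G)_{ii}=a_{ii}+\sum_{\substack{j\ne i\\ j\notin G\text{ or }(i,j)\notin{\rm sp}(M)}}|a_{ij}|. \tag{3.3}$$

The following lemma collects the comparisons between these matrices that underlie [9, 10].

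**Lemma 3.1.** *For any partitioning of $[1,n]$ into nonempty cells $G$ and any $\mathbf v\in\mathbb R^n$,*

$$0\le\sum_G\mathbf v_G^TA_G\mathbf v_G\le\mathbf v^TA\mathbf v\le\mathbf v^TM\mathbf v\le\sum_G\mathbf v_G^TM_G\mathbf v_G. \tag{3.4}$$

*Proof.* Let $D_{ij}=(v_i-v_j)^2$ and $E_{ij}=2(v_i^2+v_j^2)$, so that $0\le D_{ij}\le E_{ij}$. One has

$$\mathbf v^TA\mathbf v=\sum_i s_iv_i^2+\sum_{i<j}|a_{ij}|\,D_{ij}. \tag{3.5}$$

Discarding $a_{ij}$ and $a_{ji}$ turns $D_{ij}$ into $0$ if their modulus is subtracted from both diagonal entries, and into $E_{ij}$ if it is added. Hence the four forms in (3.4) are given by (3.5) with $D_{ij}$ replaced as follows.

| Position of $i,j$ | $\sum_G A_G$ | $A$ | $M$ | $\sum_G M_G$ |
|---|:-:|:-:|:-:|:-:|
| same cell, in ${\rm sp}(M)$ | $D_{ij}$ | $D_{ij}$ | $D_{ij}$ | $D_{ij}$ |
| same cell, not in ${\rm sp}(M)$ | $D_{ij}$ | $D_{ij}$ | $E_{ij}$ | $E_{ij}$ |
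| different cells, in ${\rm sp}(M)$ | $0$ | $D_{ij}$ | $D_{ij}$ | $E_{ij}$ |
| different cells, not in ${\rm sp}(M)$ | $0$ | $D_{ij}$ | $E_{ij}$ | $E_{ij}$ |

Every row is nonnegative and nondecreasing. ∎

In particular, $M$ is SPD. Taking $\mathbf v$ supported on one cell shows that $A_G\ge0$ and that $M_G$ is SPD.

For $|G|>1$, the *quality* $\mu(G)$ is the supremum of $\min_t\|\mathbf y-t\mathbf 1\|_{M_G}^2/\|\mathbf y\|_{A_G}^2$ over all $\mathbf y$ outside the null space of $A_G$. This is definition (3.8) of [10], where the minimizer $t=\mathbf 1^TM_G\mathbf y/\mathbf 1^TM_G\mathbf 1$ is written out. By continuity, $\mu(G)\le\bar\kappa$ is equivalent to

$$\min_{t\in\mathbb R}\|\mathbf y-t\mathbf 1\|_{M_G}^2\le\bar\kappa\,\|\mathbf y\|_{A_G}^2\qquad\forall\,\mathbf y\in\mathbb R^{|G|}. \tag{3.6}$$

(If $A_G=0$, the supremum is over an empty set and is read as $+\infty$, in agreement with the way the condition is tested in [10, section 5.2].) Note that (3.6) holds trivially when $|G|=1$.

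**Theorem 3.2** (Napov and Notay [10]). *Let $A$ be a nonsingular symmetric M-matrix with nonnegative row sum. Let $M$ and $B_{\rm TG}$ be defined by (3.1) and (3.2), for any partitioning $G_0,\dots,G_{n_c}$ and any symmetric sparsity pattern. Assume that, for some $\bar\kappa\ge1$,*

(i) *$(\bar\kappa-1)\,a_{ii}\ge(\bar\kappa+1)\sum_{j\ne i}|a_{ij}|$ for all $i\in G_0$;*

(ii) *for each $k\ge1$, either $|G_k|=1$ or $\mu(G_k)\le\bar\kappa$.*

*Then $A\le B_{\rm TG}\le\bar\kappa A$.*

*Proof.* The assumptions persist when $\bar\kappa$ is increased, so the case $\bar\kappa=1$ follows by a limit. Let then $\bar\kappa>1$, $\theta=1/\bar\kappa$, and $\rho=1-\theta>0$.

Given $\mathbf v\in\mathbb R^n$, set $\mathbf x=M^{-1}A\mathbf v$ and $\mathbf w=\mathbf v-\mathbf x$. Let $\mathbf c$ be zero on $G_0$ and equal, on each aggregate $G$, to the constant $t$ that minimizes $\|\mathbf w_G-t\mathbf 1\|_{M_G}$. Put

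$$\mathbf u=\mathbf w-\mathbf c,\qquad \mathbf z=\mathbf w-\theta\mathbf c .$$

Take as cells the aggregates and the individual nodes of $G_0$. On every cell,

$$\|\mathbf u_G\|_{M_G}^2\le\bar\kappa\,\|\mathbf z_G\|_{A_G}^2 .$$

On an aggregate, this is (3.6) with $\mathbf y=\mathbf z_G$, because $\mathbf z_G$ and $\mathbf w_G$ differ by a constant. On a cell $G=\{i\}\subset G_0$, one has $u_i=z_i$, and (i) says exactly that $M_G\le\bar\kappa A_G$. Summing over the cells and using (3.4) gives

$$\theta\,\|\mathbf u\|_M^2\le\|\mathbf z\|_A^2. \tag{3.7}$$

Now $\mathbf z=\rho\mathbf w+\theta\mathbf u=\rho\mathbf v+\mathbf d$, where $\mathbf d=\theta\mathbf u-\rho\mathbf x$. Using in turn $A\mathbf v=M\mathbf x$, $A\le M$, and (3.7), we find

$$\begin{aligned}\|\mathbf z\|_A^2&=\rho^2\|\mathbf v\|_A^2+2\rho\,\mathbf d^TM\mathbf x+\|\mathbf d\|_A^2\\ &\le\rho^2\|\mathbf v\|_A^2+\|\mathbf d+\rho\mathbf x\|_M^2\\ &=\rho^2\|\mathbf v\|_A^2+\theta^2\|\mathbf u\|_M^2\;\le\;\rho^2\|\mathbf v\|_A^2+\theta\,\|\mathbf z\|_A^2 .\end{aligned} \tag{3.8}$$

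Hence $\|\mathbf z\|_A^2\le\rho\,\|\mathbf v\|_A^2$.

Finally, let $\mathbf r=A\mathbf v$ and $\mathbf g=P^TA\mathbf w$. By (3.2), $\mathbf r^TB_{\rm TG}^{-1}\mathbf r=\mathbf x^T(2M-A)\mathbf x+\mathbf g^TA_c^{-1}\mathbf g$, and the first term equals $\|\mathbf v\|_A^2-\|\mathbf w\|_A^2$. Therefore

$$\mathbf r^T(A^{-1}-B_{\rm TG}^{-1})\,\mathbf r=\|\mathbf w\|_A^2-\mathbf g^TA_c^{-1}\mathbf g=\min_{\mathbf y\in\mathbb R^{n_c}}\|\mathbf w-P\mathbf y\|_A^2 .$$

Since $\theta\mathbf c$ is in the range of $P$, this minimum lies between $0$ and $\|\mathbf z\|_A^2\le\rho\,\mathbf r^TA^{-1}\mathbf r$. As $\mathbf r$ is arbitrary, $\theta A^{-1}\le B_{\rm TG}^{-1}\le A^{-1}$, and inversion gives the result. ∎

The proof yields slightly more than stated. The second line of (3.8) discards the term $-\rho^2\|\mathbf x\|_M^2=-\rho^2\,\mathbf r^TM^{-1}\mathbf r$. Keeping it gives

$$B_{\rm TG}^{-1}\ge\bar\kappa^{-1}A^{-1}+(1-\bar\kappa^{-1})\,M^{-1}.$$

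We now compare the proof with the classical route [3, 13, 14]. Both need Lemma 3.1 and the summation of the local tests. With $S=I-M^{-1}A$ and $\Pi=I-PA_c^{-1}P^TA$, the classical route goes on to establish three facts:

1. $\|\mathbf e\|_A^2\le\bar\kappa\,\|A\mathbf e\|_{M^{-1}}^2$ for $\mathbf e$ in the range of $\Pi$, by orthogonality and the Cauchy–Schwarz inequality;
2. $\|S\mathbf e\|_A^2\le\|\mathbf e\|_A^2-\|A\mathbf e\|_{M^{-1}}^2$ for all $\mathbf e$, by expanding a square;
3. $\|S\Pi S\|_A=\|S\Pi\|_A^2$, by passing to adjoints.

The chain (3.8) does the work of all three. Its first inequality has the form $\|S\mathbf v+\mathbf y\|_A^2\le\|\mathbf v\|_A^2+\|\mathbf y\|_M^2$, which is the dual of the second fact and is not new in substance. The saving, which is modest in lines since the classical route is itself short, comes from applying the local tests to $\mathbf z$. This makes the first and third facts unnecessary.

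## 4. The AMLI-cycle

Let $A_1=A$ and $A_{\ell+1}=P_\ell^TA_\ell P_\ell$ for $\ell=1,\dots,L-1$, where each $P_\ell$ is an aggregation-based prolongation. All these matrices stay in the class of section 2 (see also [7]). Indeed, $P$ has full column rank, and substituting $\mathbf v=P\mathbf y$ in (3.5) gives a nonnegative combination of terms $y_k^2$ and $(y_k-y_l)^2$.

Fix $\bar\kappa>1$ and a number $\gamma\ge1$ of inner iterations. Set $\kappa_{L-1}=\bar\kappa$ and, for $\ell=L-2,\dots,1$,

$$\kappa_\ell=\bar\kappa\coth^2(\gamma\phi_\ell),\qquad\text{where }\phi_\ell>0\text{ is defined by }\coth^2\phi_\ell=\kappa_{\ell+1}. \tag{4.1}$$

This is recursion (4.3) of [10]: summing the geometric series there shows that its fraction equals $1/\sinh^2(\gamma\phi_\ell)$. With $T_\gamma$ the Chebyshev polynomial of degree $\gamma$, define the polynomial $p_\ell$ by

$$t\,p_\ell(t)=\frac{\chi_\ell-T_\gamma\!\left(\dfrac{\kappa_{\ell+1}+1-2\kappa_{\ell+1}t}{\kappa_{\ell+1}-1}\right)}{\chi_\ell+1},\qquad \chi_\ell=T_\gamma\!\left(\frac{\kappa_{\ell+1}+1}{\kappa_{\ell+1}-1}\right)=\cosh(2\gamma\phi_\ell). \tag{4.2}$$

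The AMLI preconditioner $B_\ell$ is given by (3.2) at level $\ell$, with the exact coarse inverse $A_{\ell+1}^{-1}$ replaced by

$$C_{L-1}=A_L^{-1},\qquad C_\ell=p_\ell(B_{\ell+1}^{-1}A_{\ell+1})\,B_{\ell+1}^{-1}\quad(\ell\le L-2).$$

**Theorem 4.1.** *If the assumptions of Theorem 3.2 hold at levels $1,\dots,L-1$ with the same $\bar\kappa>1$, then*

$$A_\ell\le B_\ell\le\kappa_\ell A_\ell,\qquad \ell=1,\dots,L-1. \tag{4.3}$$

*If $\bar\kappa<\gamma^2$, the $\kappa_\ell$ are bounded independently of $\ell$ and $L$. For $\bar\kappa=11.5$ and $\gamma=4$, they do not exceed $27.06$.*

*Proof.* For $\ell=L-1$, (4.3) is Theorem 3.2. Suppose that it holds at level $\ell+1$. Then the eigenvalues of $X=A_{\ell+1}^{1/2}B_{\ell+1}^{-1}A_{\ell+1}^{1/2}$ lie in $[\kappa_{\ell+1}^{-1},1]$. For such $t$, the argument of $T_\gamma$ in the numerator of (4.2) lies in $[-1,1]$, where $|T_\gamma|\le1$. Hence $\delta\le t\,p_\ell(t)\le1$, with

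$$\delta=\frac{\chi_\ell-1}{\chi_\ell+1}=\tanh^2(\gamma\phi_\ell).$$

Since $A_{\ell+1}^{1/2}C_\ell A_{\ell+1}^{1/2}=X\,p_\ell(X)$, it follows that $\delta A_{\ell+1}^{-1}\le C_\ell\le A_{\ell+1}^{-1}$. The first term of (3.2) is nonnegative definite, so

$$\delta B_{{\rm TG},\ell}^{-1}\le B_\ell^{-1}\le B_{{\rm TG},\ell}^{-1},$$

where $B_{{\rm TG},\ell}$ is the two-grid preconditioner at level $\ell$. Theorem 3.2 now gives (4.3) with $\kappa_\ell=\bar\kappa/\delta$.

Next, suppose that $\phi>0$ satisfies

$$\sqrt{\bar\kappa}\le\frac{\coth\phi}{\coth(\gamma\phi)}, \tag{4.4}$$

and let $K=\coth^2\phi$. Then $\kappa_{L-1}=\bar\kappa\le K$. Moreover, $\kappa_{\ell+1}\le K$ implies $\phi_\ell\ge\phi$, and hence $\kappa_\ell\le\bar\kappa\coth^2(\gamma\phi)\le K$. Thus $K$ bounds every $\kappa_\ell$. The right-hand side of (4.4) tends to $\gamma$ as $\phi\to0$, so such a $\phi$ exists when $\bar\kappa<\gamma^2$.

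For $\gamma=4$, the doubling formula for $\coth$ turns that right-hand side into $4K(K+1)/(K^2+6K+1)$. At $K=27.06$, this equals

$$\frac{3037.2144}{895.6036}>3.3912>\sqrt{11.5}.\qquad∎$$

## 5. Aggregation procedure

It remains to connect Theorem 4.1 with the method of [10]. Its smoother, whether block diagonal or banded, retains every connection internal to an aggregate. Its coarsening (Algorithms 5.1–5.3 there) places a node in $G_0$ only if (i) holds, and forms aggregates of three kinds:

- single nodes, for which (ii) requires nothing;
- unions of two earlier aggregates, accepted only after (3.6) has been checked;
- pairs from the first pass, accepted by a closed formula.

Appendix A shows that this formula implies (3.6). The priority rules and the preliminary screening only affect which candidates are tried.

The assumptions of Theorem 3.2 therefore hold at every level. With $\bar\kappa=11.5$ and $\gamma=4$, Theorem 4.1 gives (2.2) for every nonsingular symmetric M-matrix with nonnegative row sum.

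## 6. Conclusions

We have proved the two-grid theorem of Napov and Notay, with its original assumptions and constant, from an edgewise comparison and one completed square. The proof also identifies a coarse vector that achieves the guaranteed rate: the fraction $1/\bar\kappa$ of the aggregate means of the smoothed error. The multilevel bound follows by the usual AMLI induction. These results concern the convergence rate only. The cost per iteration depends on the speed of coarsening, which is analyzed for a model problem in [10] and is not addressed here.

## Appendix A

Let $G=\{i,j\}$, with $a_{ij}\ne0$ and $(i,j)\in{\rm sp}(M)$. Set $\eta_i=s_i+2\sum_{k\notin G}|a_{ik}|$, and define $\eta_j$ likewise. For $p,q\ge0$, let $h(p,q)=pq/(p+q)$, with $h(0,0)=0$. In this notation, Algorithm 5.1 of [10] accepts the pair when

$$\frac{|a_{ij}|+h(\eta_i,\eta_j)}{|a_{ij}|+h(s_i,s_j)}\le\bar\kappa. \tag{A.1}$$

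By (3.3),

$$\begin{aligned}\|\mathbf y\|_{M_G}^2&=|a_{ij}|(y_i-y_j)^2+\eta_iy_i^2+\eta_jy_j^2,\\ \|\mathbf y\|_{A_G}^2&=|a_{ij}|(y_i-y_j)^2+s_iy_i^2+s_jy_j^2 .\end{aligned}$$

Since $\min_t\{p(y_i-t)^2+q(y_j-t)^2\}=h(p,q)(y_i-y_j)^2$, we obtain

$$\begin{aligned}\min_t\|\mathbf y-t\mathbf 1\|_{M_G}^2&=\big(|a_{ij}|+h(\eta_i,\eta_j)\big)(y_i-y_j)^2,\\ \|\mathbf y\|_{A_G}^2&\ge\big(|a_{ij}|+h(s_i,s_j)\big)(y_i-y_j)^2 .\end{aligned}$$

Thus (A.1) implies (3.6).
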